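# Necessary and Sufficient Conditions for Identifying Add-On Effects in Discrete Hidden-Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether nonsteroidal anti-inflammatory drugs (NSAIDs) reduce opioid use can be studied with add-on regimes, which fix NSAID treatment on opioid days and leave it alone otherwise. Stoltenberg et al. (2025) gave a sufficient condition under which a g-formula identifies the effects of these regimes. We strengthen their theorem in three ways. First, under consistency and positivity, the formula holds under a strictly weaker condition, a longitudinal form of context-specific exchangeability. This result covers regimes that depend on the history and on the current natural value of a finite-valued treatment. Second, for deterministic regimes of this kind and finite-valued variables, we give a necessary and sufficient criterion for the formula to hold throughout a class of structural models. In these models, dependence on independent hidden variables may change with the observed history. For a binary outcome, the worst-case bias is either 0 or 1. Third, for finite-valued variables in a hidden-variable directed acyclic graph, we give a polynomial-time criterion for the add-on effect to be identified by any formula, together with an explicit formula.

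## 1. Introduction

Because opioids carry serious risks, clinicians want to know whether a second analgesic lowers the dose that patients need. Stoltenberg et al. (2025) formalized this question with *add-on regimes*. Their main result, Theorem 5, identifies the mean opioid dose under such a regime by the extended g-formula (Robins 1986; Robins et al. 2004). It assumes that each NSAID decision is conditionally independent of a vector of future counterfactual doses and natural treatments.

This assumption can fail for an ordinary reason, such as an unmeasured preference that influences NSAID use at two different times. The theorem is then silent. The g-formula might still be correct, another formula might be needed, or the effect might not be identified. In this work, we give criteria that distinguish these cases.

Sufficient conditions for regimes that depend on natural treatment values have been studied by Richardson and Robins (2013), Young et al. (2014), and Díaz et al. (2023, 2026). The closest work is Stoltenberg et al. (2026), who introduced the weaker condition of context-specific (CS) exchangeability for a single treatment time. They left longitudinal and stochastic regimes for future work. Theorem 1 gives that extension of their condition, by a short argument.

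Our main contributions are Theorems 2 and 3, which include converses and concern finite-valued variables. Theorem 2 determines when the g-formula is valid for a given deterministic regime under context-specific confounding. Theorem 3 determines when the add-on effect is identified in a directed acyclic graph (DAG) with hidden variables.

For static interventions, complete criteria are known for covariate adjustment (Shpitser et al. 2010; Jung et al. 2024) and for identification in general (Shpitser and Pearl 2006; Huang and Valtorta 2006). Identification algorithms have also been developed for policies and shift interventions (Shpitser and Sherman 2018; Sani et al. 2020). A converse for add-on regimes must work for one fixed rule, which discards the natural treatment at some histories and keeps it at others. It must also exclude cancellation between those histories.

Sections 2 and 3 set out the data and the estimands. Sections 4, 5, and 6 present the three theorems, and Section 7 treats censoring and competing events. Proofs are in Appendix A.

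## 2. Observed Data

We follow the notation of Stoltenberg et al. (2025). The observed variables, in temporal order, are
$$(L_0,Y_0,A_0,\ldots,L_K,Y_K,A_K).$$
Here $L_t$ contains covariates and $Y_t\in\mathcal Y\subseteq[0,\infty)$ is the opioid dose. The set $\mathcal Y$ contains $0$ and at least one positive value. The treatment $A_t$ takes finitely many values, and is binary when we discuss add-on regimes. We call $t$ an *opioid day* if $Y_t>0$.

Overbars denote histories, and $H_t=(\bar L_t,\bar Y_t,\bar A_{t-1})$. The treatment period is $\{0,\ldots,\kappa\}$. We fix an outcome time $k\ge1$ and put $k'=\min\{k-1,\kappa\}$.

## 3. Defining the Add-On Effect

A regime $g$ assigns
$$A_t^{g+}=g_t(H_t^g,A_t^g),\qquad t\le\kappa,$$
where $A_t^g$ is the natural treatment value and $H_t^g=(\bar L_t^g,\bar Y_t^g,\bar A_{t-1}^{g+})$. Counterfactuals under $g$ are obtained from those under static regimes by recursive substitution. In Section 4, each $g_t$ may also depend on its own random number, which has a known distribution and is independent of everything else.

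**Definition 1 (Add-on regime; Stoltenberg et al. 2025).** For $j\in\{0,1\}$, the add-on-$j$ regime $g^j$ assigns $j$ if $Y_t^g>0$ and $A_t^g$ if $Y_t^g=0$.

The *add-on effect* at time $k$ is $E[Y_k^{g^1}]-E[Y_k^{g^0}]$. Its sum over $k=1,\ldots,K$ is the *opioid-sparing effect*.

We need two further variables. Let $B_t=g_t(H_t,A_t)$ be the treatment that $g$ would assign if it were started at time $t$. Let $Y_k^{t,a}$ be the outcome when there is no intervention before $t$, treatment $a$ is given at $t$, and $g$ is followed afterwards.

## 4. Identifying Effects by the G-Formula

### 4.1 Identification Assumptions

Write $p_t(a\mid h)=P(A_t=a\mid H_t=h)$ and $p_t^g(a\mid h)=P(B_t=a\mid H_t=h)$. Define
$$W_t=\prod_{s=0}^t\frac{p_s^g(A_s\mid H_s)}{p_s(A_s\mid H_s)},\qquad W_{-1}=1.$$

**Assumption 1 (Consistency).** If $\bar A_{t-1}=\bar a_{t-1}$, then $(L_t,Y_t,A_t)$ equals its counterfactual under $\bar a_{t-1}$. Only treatments up to time $\kappa$ enter this statement.

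The next two assumptions are required for every $t\le k'$ and every $a$, almost surely on the event $W_{t-1}\,p_t^g(a\mid H_t)>0$.

**Assumption 2 (Positivity).** $p_t(a\mid H_t)>0$.

**Assumption 3 (Longitudinal CS exchangeability).**
$$E[Y_k^{t,a}\mid H_t,A_t=a]=E[Y_k^{t,a}\mid H_t,B_t=a].\tag{1}$$

Condition (1) compares patients who take $a$ with patients who would be assigned $a$. For one treatment time and a deterministic regime, it is the mean version of CS exchangeability in Stoltenberg et al. (2026).

For $g^j$, condition (1) holds automatically on opioid-free days, because there $B_t=A_t$. What remains is
$$E[Y_k^{g^j}\mid H_t,A_t=j]=E[Y_k^{g^j}\mid H_t]\tag{2}$$
on opioid days, among patients whose earlier treatments agree with $g^j$.

### 4.2 Identification Results

The extended g-formula is
$$\Psi_k^g=\sum_{\bar a_{k'}}\int E[Y_k\mid H_{k'}=h_{k'},A_{k'}=a_{k'}]\prod_{t=0}^{k'}p_t^g(a_t\mid h_t)\,dP(l_t,y_t\mid h_{t-1},a_{t-1}).\tag{3}$$
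For $g=g^j$, this is the formula of Stoltenberg et al. (2025) with the natural treatment values summed out.

**Theorem 1 (G-formula).** *Under Assumptions 1–3,*
$$E[Y_k^g]=\Psi_k^g=E[W_{k'}Y_k].$$

**Proposition 1.** *For add-on regimes, and under consistency and positivity, the exchangeability assumption of Stoltenberg et al. (2025) implies Assumption 3. The converse is false.*

Thus Theorem 1 contains both their g-formula and their inverse probability weighted formula.

## 5. Characterizing Validity of the G-Formula

### 5.1 Context-Specific Models

In Sections 5 and 6, regimes are deterministic, and every observed variable has a finite state space with at least two values. List the observed variables in order as $V_1,V_2,\ldots$, with the components of each $L_t$ listed separately. Let $V_n=Y_k$.

**Definition 2 (Specification and model).** A *specification* partitions the possible histories $\bar v_{m-1}$ of each $V_m$ into *stages*. It gives each stage $\sigma$ a set $\Lambda(\sigma)$ of hidden parents, drawn from a finite family $(U_\lambda)$. A *model* for the specification is a system of equations
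$$V_m=f_\sigma(U_{\Lambda(\sigma)},\varepsilon_m),\qquad \sigma\text{ the stage containing }\bar V_{m-1},\tag{4}$$
with a strictly positive observed distribution. All $U_\lambda$ and $\varepsilon_m$ are mutually independent, with unrestricted state spaces. Under an intervention, stages are determined by the assigned treatments.

Stages are taken from the literature on staged trees (Smith and Anderson 2008); see Tikka et al. (2019) for the related use of labeled DAGs. They express statements such as "the unmeasured preference affects NSAID use only on opioid-free days." A quantity is *identified* if it agrees in any two models with the same observed distribution.

A *run* is a sequence $v=(v_1,\ldots,v_n)$ of natural values. Applying $g$ recursively gives its assigned sequence $v^+$, which can differ from $v$ only at treatments. The run *visits* at position $m$ the stage containing $\bar v^+_{m-1}$.

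**Definition 3 (Witness).** A *witness* consists of runs $v,v'$ with $v_n\ne v_n'$ and positions $i<l\le n$ such that:

1. The regime changes treatment at $i$, that is, $v_i^+\ne v_i$.
2. The runs first differ at $l$. For $m>l$, we have $v_m=v_m'$ whenever they visit the same stage at $m$.
3. Let $\Lambda_m$ be the hidden parents of the stage that $v$ visits at $m$. There is a sequence $i=i_0,i_1,\ldots,i_r,i_{r+1}=l$, with $r\ge0$ and $i_1,\ldots,i_r<i$, such that $\Lambda_{i_q}\cap\Lambda_{i_{q+1}}\ne\emptyset$ for all $q\le r$.

In words, a treatment that the regime changes is linked through past colliders to a later variable that can change the outcome. All the links must be present along one history.

### 5.2 Characterization Results

**Theorem 2 (Validity of the g-formula).** *For any specification with finite-valued observed variables and any deterministic regime $g$ as in Section 3, the following are equivalent:*

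1. *$E[Y_k^g]=\Psi_k^g$ in every model.*
2. *Assumption 3 holds in every model.*
3. *There is no witness.*

*If $(v,v')$ is a witness, there is a sequence of models in which $E[Y_k^g]\to v_n$ and $\Psi_k^g\to v_n'$. In particular, if $\mathcal Y=\{0,1\}$, the supremum of $|\Psi_k^g-E[Y_k^g]|$ over models is $0$ or $1$.*

Hence no further weakening of Assumption 3 can justify the g-formula for an additional specification.

**Corollary 1.** *Suppose that every stage consists of one history. Then $E[Y_k^g]$ is identified if and only if there is no witness. Given a witness, there are pairs of models with the same observed distribution whose means are arbitrarily close to $v_n$ and $v_n'$, respectively.*

**Example 1 (Unmeasured preference).** Let $k\le\kappa+1$, let every stage be one history, and let a single hidden $U$ affect only treatments. Suppose $U$ is a parent of $A_t$ on opioid days exactly when $t\in T_1$, and on opioid-free days exactly when $t\in T_0$.

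A witness for $g^j$ must start on an opioid day $s\in T_1$, and its runs must first differ at a later treatment $A_t$. If $t$ is an opioid day, both runs are assigned $j$ and never differ again. If $t<k$ is opioid-free and $t\in T_0$, they can end in different outcomes. Therefore the g-formula is valid if and only if there are no times $s<t<k$ with $s\in T_1$ and $t\in T_0$. If such times exist, the mean is not identified.

In particular, $U$ may affect all decisions on opioid days, or all decisions on opioid-free days, without biasing the formula.

A *hidden-variable DAG* is the specification in which the stages of each variable are the configurations of its observed parents, and its hidden parents do not depend on the stage. Let $\mathcal G$ be the graph on $V_1,\ldots,V_n$ with these directed edges, and with $V\leftrightarrow V'$ when $V$ and $V'$ share a hidden parent. Form $\mathcal G^+$ by adding $Y_t\to A_t$ for all $t\le k'$. Let $R$ be the set of ancestors of $Y_k$ in $\mathcal G^+$. A vertex counts as its own ancestor.

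**Corollary 2.** *In a hidden-variable DAG, for either $j$, the following are equivalent:*

1. *$E[Y_k^{g^j}]=\Psi_k^{g^j}$ in every model.*
2. *The add-on effect at time $k$ equals $\Psi_k^{g^1}-\Psi_k^{g^0}$ in every model.*
3. *There is no path $A_t\leftrightarrow\cdots\leftrightarrow V$ with $t\le k'$, with $V\in R$ later than $A_t$, and with all inner vertices earlier than $A_t$.*
4. *The two-step d-separation test of Stoltenberg et al. (2025) succeeds for time $k$.*

Their graphical test is therefore exact for their formula. Going further requires context-specific knowledge, as in Example 1, or a different formula.

## 6. Identifying Add-On Effects Beyond the G-Formula

Consider a hidden-variable DAG. For $S\subseteq\{0,\ldots,k'\}$, form $\mathcal G_S^+$ from $\mathcal G^+$ by deleting, for each $t\in S$, all directed edges into $A_t$ except $Y_t\to A_t$. Let $R_S$ be the ancestors of $Y_k$ in $\mathcal G_S^+$. Put $A_S=\{A_t:t\in S\}$ and $D_S=R_S\setminus A_S$.

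Call $S$ *admissible* if $A_S\subseteq R_S$. Let $\mathcal E_S$ be the set of configurations of $D_S$ satisfying
$$y_t>0\iff t\in S\qquad\text{for all }t\le k'\text{ with }A_t\in R_S.$$

A set of vertices is *connected* if it is connected by bidirected edges between its members. The *districts* of a set are its maximal connected subsets. Let $\mu_V$ be the conditional distribution of $V$ given its observed and hidden parents, and define
$$Q[C](v)=E\prod_{V\in C}\mu_V(v_V\mid v_{\mathrm{pa}(V)},U).$$
For the full vertex set, $Q$ is the observed distribution. We use two results of Tian and Pearl (2002).

- **(Q1)** If $C\subseteq F$ contains every parent in $F$ of its members, then $Q[C]=\sum_{v_{F\setminus C}}Q[F]$.
- **(Q2)** $Q[F]$ is the product of $Q[C]$ over the districts $C$ of $F$. For each district, $Q[C]=\prod_{V\in C}Q[F_{\le V}]/Q[F_{<V}]$, where the subscripts denote initial segments of $F$ in temporal order.

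Given a connected set $C$, start with the full vertex set $F$. Alternately replace $F$ by the ancestors of $C$ in the induced graph $\mathcal G[F]$ and by the district of $F$ containing $C$, until nothing changes. Call the result $\mathrm{cl}(C)$.

This set is connected, and each member has a directed path to $C$ within it. It contains every superset of $C$ with those two properties, since neither step removes a member of such a set. We call $C$ *closed* if $\mathrm{cl}(C)=C$. In that case, (Q1) and (Q2) express $Q[C]$ through the observed distribution.

**Theorem 3 (Identification of add-on effects).** *In a hidden-variable DAG with finite-valued observed variables, for either $j$, the following are equivalent:*

1. *$E[Y_k^{g^j}]$ is identified.*
2. *The add-on effect at time $k$ is identified.*
3. *For every $t\le k'$ with $A_t\in R$, every district of $D_{\{t\}}$ is closed.*

*In that case, all districts in the following formula are closed, and*
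$$E[Y_k^{g^j}]=\sum_{S\text{ admissible}}\ \sum_{v_{D_S}\in\mathcal E_S}y_k\prod_{C\text{ district of }D_S}Q[C](v)\Big|_{a_t=j,\ t\in S}.\tag{5}$$
*The opioid-sparing effect is identified if and only if condition 3 holds for every $k=1,\ldots,K$.*

Formula (5) may involve $2^{k'+1}$ sets $S$. Condition 3 involves only single treatment times, and can be checked in polynomial time by the iteration above.

**Example 2.** Figure 2 of Stoltenberg et al. (2025) has all forward edges among $Y_0,A_0,Y_1,A_1,Y_2$, together with $A_0\leftrightarrow A_1$. They show that their assumption fails in this graph. The district $\{A_1\}$ of $D_{\{0\}}$ has closure $\{A_0,A_1\}$, so no formula identifies the add-on effect at time 2.

Now remove $A_0\to A_1$. The g-formula remains invalid by Corollary 2, but the effect becomes identified. When $y_0>0$ and $y_1=0$, formula (5) replaces the factor $P(a_1\mid y_0,A_0=j,y_1)$ in (3) by
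$$\sum_{a_0}P(a_1\mid y_0,a_0,y_1)\,P(a_0\mid y_0).$$

## 7. Censoring and Competing Events

Theorem 1 also covers censoring. Combine $A_t$ with the next censoring indicator into one treatment, and let the regime set that indicator to zero at every time before $k$. After time $\kappa$, it leaves the NSAID component unchanged. The theorem then applies with $k'=k-1$, and censored patients have weight zero. For the total effect considered by Stoltenberg et al. (2025), a competing event is included in $L_t$.

## 8. Discussion

An unmeasured common cause of NSAID decisions need not invalidate an analysis of add-on effects. As Examples 1 and 2 show, the answer depends on the days on which it acts and on whether one treatment directly affects the next. Under Theorem 1 the identifying functional is unchanged, so existing estimators remain applicable.

The converses concern whole model classes with finite-valued observed variables, and a particular distribution may be unbiased by coincidence. The extreme biases in Theorem 2 are obtained as some treatment probabilities approach zero. Theorem 2 also restricts contexts to the observed history. Thus the running example of Stoltenberg et al. (2026) falls under Theorem 1 but outside Definition 2. Theorem 3 is proved for ordinary hidden-variable DAGs only.

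## Appendix A. Proofs

### A.1 Proof of Theorem 1

Consistency gives
$$Y_k^g=Y_k^{0,B_0},\qquad Y_k^{t,A_t}=Y_k^{t+1,B_{t+1}}\quad(t<k'),\qquad Y_k^{k',A_{k'}}=Y_k.$$
All terms below are nonnegative, so their expectations are defined. Conditioning on $H_t$ and applying Assumptions 3 and 2, in that order, gives
$$\begin{aligned}
E[W_{t-1}Y_k^{t,B_t}]
&=E\Big[W_{t-1}\sum_a p_t^g(a\mid H_t)\,E[Y_k^{t,a}\mid H_t,B_t=a]\Big]\\
&=E\Big[W_{t-1}\sum_a p_t^g(a\mid H_t)\,E[Y_k^{t,a}\mid H_t,A_t=a]\Big]\\
&=E[W_tY_k^{t,A_t}].
\end{aligned}$$
Chaining these identities yields $E[Y_k^g]=E[W_{k'}Y_k]$.

By induction on $t$ and positivity, the distribution of $(H_t,A_t)$ obtained by replacing each $p_s$ with $p_s^g$ has density $W_t$ relative to the observed distribution. Hence $E[W_{k'}Y_k]=\Psi_k^g$. ∎

### A.2 Proof of Proposition 1

The assumption of Stoltenberg et al. (2025) concerns those variables among $Y_k$ and $(Y_s,A_s)_{t<s\le k'}$ that are ancestors of $Y_k^{g^j}$ in the graph for $g^j$. Under each static regime $\bar a$, it makes them jointly independent of the natural treatment at $t$, given the past.

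Let $T$ be the set of times in $(t,k']$ whose assigned treatment is such an ancestor. The other assigned treatments in $(t,k']$ can be fixed at $0$ without changing the outcome. Therefore
$$Y_k^{t,j}=\sum_{(a_s)_{s\in T}}Y_k^{\bar a}\prod_{s\in T}1\{g^j(Y_s^{\bar a},A_s^{\bar a})=a_s\},$$
where $\bar a_{t-1}$ is the observed treatment history and $a_t=j$. Each summand is a function of the variables in their assumption under one static regime. By that assumption and consistency, its conditional mean given $(H_t,A_t)$ does not depend on $A_t$. Summing proves (2).

For strictness, take Example 1 with $k=2$, $T_1=\{0,1\}$, and $T_0=\emptyset$. Let $U,Y_0,Y_1$ be independent fair coins. Using independent errors, let $A_t$ equal $U$ with probability $0.9$ on opioid days and be a fair coin otherwise. Let $Y_2$ equal $A_1$ with probability $0.9$.

Assumption 3 holds by Theorem 2, whose proof does not use this proposition. However, $A_1^{a_0}$ and $A_0$ are dependent given $Y_0=1$. ∎

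### A.3 Proof of Theorem 2

Every model satisfies Assumptions 1 and 2. Thus $2\Rightarrow1$ follows from Theorem 1.

**Proof of $3\Rightarrow2$.** Let $A_t=V_i$. Fix a history $h$ and a value $a$ for which (1) is required. If $g_t(h,\cdot)$ maps no other value to $a$, the two conditioning events in (1) coincide.

Otherwise, since $W_{t-1}>0$, there is a partial run $\bar v_i$ with $\bar v_i^+=(h,a)$ and $v_i\ne a$. Let $\Lambda_1,\ldots,\Lambda_i$ be its hidden parent sets. Join two positions in $\{1,\ldots,i\}$ when their sets intersect. Let $I$ be the component containing $i$, and put $N=\bigcup_{m\in I}\Lambda_m$.

On $\{H_t=h\}$, we have $Y_k^{t,a}=\Phi(U,\varepsilon_{i+1},\ldots,\varepsilon_n)$, where $\Phi$ continues the partial run using (4) and $g$. We claim that $\Phi$ does not depend on $U_N$.

Fix the errors, and take $u,u'$ that differ only on $N$. Replace $u$ by $u'$ in the equations at positions $i+1,\ldots,n$, one position at a time. Suppose that the outcome changes at the replacement at position $l$. The runs before and after this replacement first differ at $l$, so their common stage at $l$ has a hidden parent in $N$. After $l$ they use the same hidden values and errors, so equal stages give equal natural values. These runs form a witness, a contradiction. This proves the claim.

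For every $s$, write $\{H_t=h,A_t=s\}=E_1(s)\cap E_2$. Here $E_1(s)$ requires the equations at positions in $I$ to return the specified values, and $E_2$ requires this at the remaining positions before $i$. All stages are evaluated along $h$.

The event $E_1(s)$ depends only on $(U_N,\varepsilon_I)$. The pair $(E_2,\Phi)$ depends only on the other hidden variables and errors. Independence gives $Y_k^{t,a}\perp\!\!\!\perp A_t\mid H_t=h$, which implies (1).

**Proof of $1\Rightarrow3$ and the limits.** We have $\Psi_k^g=\sum_w w_n\pi(w)$, where
$$\pi(w)=\prod_{m=1}^nP(V_m=w_m\mid\bar V_{m-1}=\bar w_{m-1}^+)$$
is a probability distribution on runs. Given a witness, we construct models in which the true run concentrates on $v$, while $\pi$ concentrates on $v'$.

Take a shortest sequence in part 3 of Definition 3, and choose $\lambda_q\in\Lambda_{i_q}\cap\Lambda_{i_{q+1}}$ for $0\le q\le r$. By minimality, the positions are distinct, and so are the $\lambda_q$. Let $Z_q=U_{\lambda_q}$ be independent Bernoulli$(\delta)$ variables. For $m<i$, put
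$$J_m=\begin{cases}1\{Z_{q-1}\le Z_q\}&\text{if }m=i_q,\ 1\le q\le r,\\1&\text{otherwise,}\end{cases}
\qquad
c_m=\begin{cases}1&\text{if }v_m=v_m^+,\\ \delta&\text{otherwise.}\end{cases}$$
At the stages visited by the two runs, use the following mechanisms.

- For $m<i$, return $v_m^+$ with probability $c_mJ_m$. Otherwise return a fixed different value, chosen to be $v_m$ if $v_m\ne v_m^+$.
- At $i$, return $v_i$ if $Z_0=0$ and $v_i^+$ if $Z_0=1$.
- At $l$, return $v_l$ if $Z_r=0$ and $v_l'$ if $Z_r=1$.
- At any other $m>i$, return $v_m$ at the stage visited by $v$, and $v_m'$ at the stage visited by $v'$. This is well defined by part 2 of Definition 3.

At all other stages, return a constant. Finally, mix every mechanism with the uniform distribution, giving the latter weight $\eta>0$. The result is a model for the specification. We let $\eta\to0$ first, and then $\delta\to0$.

When $\eta=0$ and $Z=0$, the run under $g$ equals $v$ with probability at least $(1-\delta)^n$. Since $P(Z=0)=(1-\delta)^{r+1}$, we obtain $E[Y_k^g]\to v_n$.

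Now consider the factors of $\pi(v')$, initially with $\eta=0$. For $m\le i$, the likelihood of $\bar v_{m-1}^+$ given $Z$ is a positive constant times $\prod_{m'<m}J_{m'}$. It is maximal at $Z=0$, so the posterior probability of $Z=0$ is at least $(1-\delta)^{r+1}$. The $m$th factor is therefore at least $(1-\delta)^{r+2}$.

The event $\bar V_i=\bar v_i^+$ has positive probability, and forces
$$1=Z_0\le Z_1\le\cdots\le Z_r.$$
Thus $Z_r=1$ given this event. All conditioning events used so far have positive probability at $\eta=0$, so these conditional probabilities are continuous there.

For $\eta>0$, the mechanisms at positions $m>i$, $m\ne l$, do not involve $Z$. Their factors are at least $1-\eta$, and observing these variables does not change the posterior of $Z$. The factor at $l$ is at least $(1-\eta)P(Z_r=1\mid\bar V_i=\bar v_i^+)$, which tends to $1$.

Hence $\pi(v')\to1$ and $\Psi_k^g\to v_n'\ne v_n$. ∎

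### A.4 Proofs of the Corollaries

**Corollary 1.** Without a witness, Theorem 2 gives identification. Given a witness, take a model from A.3, with observed distribution $P$. Because stages are single histories, the mechanisms $P(v_m\mid\bar v_{m-1})$, which ignore all hidden variables, define a second model. It has the same observed distribution, and its mean under $g$ is $\Psi_k^g$. The limits in Theorem 2 finish the proof. ∎

**Corollary 2.** *Condition 3 implies conditions 1 and 2.* Suppose that either add-on regime has a witness. Part 3 of Definition 3 gives a bidirected path from $V_i$ to $V_l$ with inner vertices earlier than $V_i$.

If the assigned values of the two runs differ at a position after $l$, they differ at one of its parents in $\mathcal G^+$. Indeed, either the natural values differ, so the stages differ, or the variable is a treatment whose preceding dose differs. Tracing back from $Y_k$ shows that $V_l\in R$, contrary to condition 3. Now apply Theorem 2.

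*Failure of condition 3 implies failure of conditions 1 and 2.* Take the forbidden path from $A_t=V_i$ to $V=V_l$, a directed path $\gamma$ from $V$ to $Y_k$ in $\mathcal G^+$, and a dose $y>0$. Define two runs as follows.

- Both have $Y_t=y$ and natural treatment $A_t=1-j$.
- At all other vertices outside $\gamma$, they agree, with doses $0$ and treatments $j$.
- On $\gamma$, their natural values differ, with doses $0$ in $v$ and $y$ in $v'$. The exception is that both have natural $A_s=1-j$ when $\gamma$ contains $Y_s\to A_s$ with $s\le k'$.

Under $g^j$, the assigned values differ exactly on $\gamma$. After $V$, the natural values differ only at vertices whose predecessor on $\gamma$ is a parent in $\mathcal G$. This is a witness, and A.3 gives models in which the bias for $g^j$ tends to $y$.

The regime $g^{1-j}$ leaves $\bar v_i$ unchanged. After position $i$, only the mechanism at $l$ involves a hidden variable. Hence, for $g^{1-j}$, the true distribution and $\pi$ agree on all runs starting with $\bar v_i$. These runs have probability tending to $1$, so the bias for $g^{1-j}$ tends to $0$. The contrast is therefore biased as well.

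*Conditions 3 and 4 are equivalent.* The test asks whether, in the graph for a static regime, the natural treatment $A_t$ is d-separated given the past from the members of $R$ among $Y_k$ and $(Y_s,A_s)_{t<s\le k'}$.

An open path must alternate between hidden variables and past colliders until it first reaches a later vertex $V$. From there it must be directed, since no later collider is opened by conditioning on the past. Thus $V\in R$, and condition 3 fails.

Conversely, extend a forbidden path along a directed path from $V$ to $Y_k$ in $\mathcal G^+$, stopping at the first variable in the tested set. The extension uses no added edge and no edge out of an intervened treatment. The resulting path is open. ∎

### A.5 Proof of Theorem 3

Every parent in $\mathcal G$ of a member of $D_S$ lies in $D_S\cup A_S$. This gives the following fact.

**(∗)** *If a district $C$ of $D_S$ is not closed, then $\mathrm{cl}(C)$ meets $A_S$.*

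Otherwise, tracing directed paths back from $C$ within $\mathrm{cl}(C)$ shows that $\mathrm{cl}(C)\subseteq D_S$. Since $\mathrm{cl}(C)$ is connected, it then equals $C$.

**Sufficiency.** Whether $A_t\in R_S$ depends only on the elements of $S$ greater than $t$. By backward recursion, each dose sequence therefore has a unique solution of
$$S=\{t\le k':A_t\in R_S,\ y_t>0\}.$$
Equivalently, it satisfies $\mathcal E_S$ for exactly one admissible $S$.

Fix an admissible $S$, and compare $g^j$ with the static intervention that sets only $A_S$ to $j$. If either system satisfies $\mathcal E_S$, induction in temporal order shows that the two systems have the same assigned values on $R_S$. At a treatment $A_t\in R_S$, this uses the agreement already established at $Y_t\in D_S$. Under the static intervention, $D_S$ has distribution $Q[D_S]$, evaluated at $a_t=j$ for $t\in S$. Summing over $S$ and using (Q2) proves (5).

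Assume condition 3, and suppose that a district $C$ of $D_S$ is not closed. By (∗), $A_t\in\mathrm{cl}(C)$ for some $t\in S$. We have $A_t\in R$ and $D_S\subseteq D_{\{t\}}$. Let $C'$ be the district of $D_{\{t\}}$ containing $C$.

The set $\mathrm{cl}(C)\cup C'$ is connected, and each member has a directed path to $C'$ within it. Hence $A_t\in\mathrm{cl}(C')\setminus C'$, contradicting condition 3. All factors in (5) are therefore identified, which proves conditions 1 and 2.

**Necessity.** Suppose that $A_t\in R$ and that a district $C$ of $D=D_{\{t\}}$ is not closed. Put $F=\mathrm{cl}(C)$. By (∗), $A_t\in F\setminus C$.

The pair $(F,C)$ plays the role of a hedge (Shpitser and Pearl 2006). We perturb an unconfounded model along spanning trees, in the spirit of Evans (2018).

*Step 1: two models with the same observed distribution.* For every $V$, take a strictly positive conditional distribution $q_V$ given its observed parents. For $V\in C$, take a function $d_V$ of the value of $V$ and of its observed parents, summing to zero over the values of $V$. We suppress parent arguments.

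For each $X\in F\setminus C$, choose a child $c(X)\in F$. For each configuration $x$ of $F\setminus C$ and each $V\in F$, define
$$\beta_V^x(v_V)=\begin{cases}
d_V(v_V)/q_V(v_V)&V\in C,\\
1&V\notin C,\ v_V=x_V,\\
-q_V(x_V)/\{1-q_V(x_V)\}&V\notin C,\ v_V\ne x_V,
\end{cases}$$
and
$$\xi_V^x=\beta_V^x\prod_{X:\,c(X)=V}1\{v_X=x_X\}.$$
Each $\xi_V^x$ depends only on $V$ and its observed parents, and has mean zero under $q_V$.

Choose a bidirected spanning tree of $F$. For every tree edge $e$ and every $x$, include an independent uniform sign $Z_{e,x}$ in a hidden parent shared by the endpoints of $e$. Model 1 has
$$\mu_V=q_V\Big(1+\epsilon\sum_x\xi_V^x\prod_{e\ni V}Z_{e,x}\Big),\qquad V\in F.$$
Model 2 uses a spanning tree of $C$, with one independent uniform sign per edge, and has
$$\mu_V=q_V+\epsilon^{|F|/|C|}\,d_V\prod_{e\ni V}Z_e,\qquad V\in C.$$
All remaining mechanisms are $q_V$. For small $\epsilon>0$, every mechanism is a strictly positive probability distribution.

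Expand the product of the mechanisms and average over the signs. In Model 1, a term survives only if the endpoints of every tree edge make the same choice. Thus either all vertices of $F$ choose the constant term, or all choose the same $x$. The indicators then force $x=v_{F\setminus C}$, where $\beta_X^x=1$ for all $X\in F\setminus C$. In Model 2, only the empty and full products over $C$ survive. Both observed distributions therefore equal
$$\prod_Vq_V+\epsilon^{|F|}\prod_{V\in C}d_V\prod_{V\notin C}q_V.\tag{6}$$

*Step 2: their difference under the regime.* Under $g^j$, each mechanism is evaluated at its own natural value and at the assigned values of its parents. With this convention, (6) is the run distribution in Model 2.

In Model 1, the indicators now force $x=v^+_{F\setminus C}$. The second term of (6) is multiplied by $\prod_{X\in F\setminus C}\beta_X^x(v_X)$. Let $\mathcal O$ be the set of runs with $y_s>0$ for some $s\le k'$ such that $A_s\in F\setminus C$. Outside $\mathcal O$, this multiplier is $1$.

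Within $\mathcal O$, take the first such $s$. The assigned value of $A_s$ is $j$, and its natural value appears only in $q_{A_s}\beta_{A_s}^x$. Summing over that natural value gives zero. Hence the mean in Model 2 minus the mean in Model 1 is $\epsilon^{|F|}\Delta_j$, where
$$\Delta_j=\sum_{v\in\mathcal O}y_k\prod_{V\in C}d_V\prod_{V\notin C}q_V.\tag{7}$$
This is a polynomial in $(q,d)$. By continuity, it suffices to make $\Delta_j$, or $\Delta_j-\Delta_{1-j}$, nonzero with $q$ allowed to be degenerate.

*Step 3: choosing $q$ and $d$.* Fix a dose $y>0$. Give each member of $D\cup\{A_t\}$ a *marked* value and a different *unmarked* value:

| Variable | Marked | Unmarked |
|---|---|---|
| $Y_t$ and $Y_k$ | $y$ | $0$ |
| Other doses | $0$ | $y$ |
| $A_t$ | $j$ | $1-j$ |
| Other treatments | $1-j$ | $j$ |
| Covariates | any value | any other value |

Let $\rho\in\{0,1\}$. For $V\in D$, let $I_V$ indicate that all its parents in $\mathcal G$ are marked, multiplied by $\rho$ if $A_t$ is one of those parents. Choose the mechanisms as follows.

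- For $V\in D\setminus C$, let $q_V$ return the marked value if $I_V=1$, and the unmarked value otherwise.
- For $V\in C$, let $d_V$ equal $I_V$ at the marked value, $-I_V$ at the unmarked value, and $0$ elsewhere.
- Let the natural value of $A_t$ be $1-j$, and let all remaining variables be constant.

Consider a run contributing to (7) under $g^j$. Then $Y_k$ is marked. We claim that whenever a vertex of $D\cup\{A_t\}$ has a marked assigned value, so do its parents in $\mathcal G^+_{\{t\}}$.

For a vertex not subject to intervention, this follows from $I_V=1$. For $A_s\in D$ with $s\le k'$, the assigned value $1-j$ requires both $Y_s=0$ and a marked natural value, and the latter gives $I_{A_s}=1$. For $A_t$, the assigned value $j$ requires $Y_t=y$. This proves the claim.

All vertices of $D\cup\{A_t\}$ are ancestors of $Y_k$ in $\mathcal G^+_{\{t\}}$. Consequently, only the run in which every natural value in $D$ is marked can contribute. It belongs to $\mathcal O$, because $Y_t=y$ and $A_t\in F\setminus C$. Its weight is $\rho$, because $A_t$ has a child in $D$. Thus
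$$\Delta_j=\rho y.$$
Taking $\rho=1$ shows that condition 1 fails.

Under $g^{1-j}$, the assigned value of $A_t$ is always $1-j$. Its children in $D$ then have $I_V=0$ for both values of $\rho$, so $\Delta_{1-j}$ does not depend on $\rho$. Hence $\Delta_j-\Delta_{1-j}\ne0$ for at least one $\rho$, and condition 2 fails.

**The opioid-sparing effect.** If condition 3 holds for every $k$, each term of the sum is identified. Otherwise, take the least $k$ at which it fails, and the two models just constructed for the add-on effect at that time. Make all variables after $Y_k$ uniform and independent of everything else.

The earlier add-on effects are identified, so they agree in the two models. The later ones are zero. The effects at time $k$ differ, and therefore so do the sums. ∎
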